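\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}

\title{Optimal Dynamic Quantizers for Square Periodic Plants of Relative Degree One via a Single Error Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of Okajima's theorem on optimal dynamic quantizers. The theorem concerns square, discrete-time, linear periodic plants with relative degree one at every phase. Among periodic quantizers that add the output of a linear filter to their input and round the sum to a uniform grid, it identifies one with the least worst-case output error. Both the lower bound and its attainment are read off here from one identity: the next output error is a fixed matrix times the current rounding error, plus an offset determined by the past. By symmetry, no offset can reduce the worst case, and the optimal quantizer has offset zero. The proof uses neither cyclic reformulation nor the time-invariant theory, and it needs no separate analysis of a quantizer kept at rest. The identity also characterizes all optimal quantizers of this form, and an example shows that one of them can be stable even though the plant is nonminimum phase.
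\end{abstract}

\section{Introduction}\label{sec:intro}

When an actuator accepts only finitely or countably many levels, a real-valued command has to be rounded before it is applied. A dynamic quantizer remembers its earlier rounding errors and corrects for them, with the aim of keeping the plant output near the response to the unrounded command.

For linear time-invariant (LTI) square plants with nonsingular $CB$, \citet{azuma2008a} found an optimal quantizer in closed form. Related work treats feedback loops \citep{minami2007}, numerical synthesis \citep{azuma2008b,sawada2010}, and nonlinear plants \citep{azuma2012}. In analog-to-digital conversion, \citet{osqui2012} studied the same rule for a scalar LTI filter. Under a condition that prevents saturation, they proved it optimal among all causal converters for a time-averaged cost.

\citet[Theorem~2]{okajima2026b} recently extended the closed-form result to square linear periodically time-varying (LPTV) plants with relative degree one at every phase. That proof has four steps. The first two obtain the quantizer from the LTI theorem by cyclic reformulation \citep{bittanti2009}. The third computes the error of this quantizer. The fourth adapts an argument of Azuma and Sugie: it keeps an arbitrary quantizer at rest until a chosen phase and computes the first error that follows. The last two steps already form a complete proof. They are the simplest earlier proof of the full theorem that we know, and they serve as the benchmark here.

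This paper replaces those two calculations by one, valid for every quantizer of the considered form and after every input history. It shows that the design of the quantizer can only translate the set of errors possible at the next step. That set is symmetric apart from its boundary, so the best choice is to center it at the origin. The ingredients are not new. The cancellation that centers it is due to \citet{azuma2008a}. Steering the rounding error through the current input appears in \citet{osqui2012} and in the proof of Theorem~1 of \citet{okajima2026b}. Comparing two indistinguishable inputs is a standard device of worst-case analysis \citep{traub1988}.

The contributions are the following, all for square LPTV plants of relative degree one. First, the optimality theorem is proved at full strength from a single identity and the triangle inequality. Second, the same identity extends the lower bound to quantizers with nonlinear memory or nonzero initial state, and it determines which quantizers are optimal. Third, Okajima's stability criterion is recovered by a direct kernel computation.

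Section~\ref{sec:prelim} states the problem. Section~\ref{sec:results} contains the proofs and an example. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:conclusion} is a summary.

\textit{Notation:}
The symbol $\|\cdot\|$ stands for the maximum norm of a vector and for the induced matrix norm, which is the largest absolute row sum. Entrywise absolute values are written $\mathrm{abs}(\cdot)$, so that $\|\mathrm{abs}(M)\|=\|M\|$. The vector of ones is $\mathbf 1$. Time runs over $k=0,1,\ldots$, and indices of periodic matrices are read modulo the period $N$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Periodic Plants and Dynamic Quantizers}

Let $A_k\in\mathbb R^{n\times n}$, $B_k\in\mathbb R^{n\times m}$ and $C_k\in\mathbb R^{p\times n}$ be $N$-periodic. The plant receives the quantized signal $v$, and its reference copy receives the command $u$:
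\begin{align}
x(k+1)&=A_kx(k)+B_kv(k), & y(k)&=C_kx(k),\label{eq:plant}\\
x_r(k+1)&=A_kx_r(k)+B_ku(k), & y_r(k)&=C_kx_r(k),\label{eq:ref}
\end{align}
with $x(0)=x_r(0)$. A periodic dynamic quantizer is a system
\begin{equation}\label{eq:Q}
Q:\begin{cases}
\xi(k+1)=\A_k\xi(k)+\B_{1,k}u(k)+\B_{2,k}v(k),\qquad \xi(0)=0,\\
v(k)=q\bigl(\C_k\xi(k)+u(k)\bigr),
\end{cases}
\end{equation}
of any state dimension, with $N$-periodic coefficients and a fixed rounding map $q$.

\subsection{Problem Formulation}

The output error is $e(k):=y(k)-y_r(k)$. The performance of $Q$ is
\[
E(Q):=\sup_{u}\ \sup_{k\ge0}\|e(k)\|\in[0,\infty],
\]
where $u$ ranges over all bounded sequences in $\mathbb R^m$. The hypotheses are those of \citet{okajima2026b}.

\begin{ass}\label{ass:square}
The plant is square, that is, $p=m$.
\end{ass}

\begin{ass}\label{ass:q}
For some $d>0$, the map $q:\mathbb R^m\to(d\mathbb Z)^m$ satisfies $\|q(\mu)-\mu\|\le d/2$ for all $\mu$.
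\end{ass}

\begin{ass}\label{ass:G}
Each of the gains $G_k:=C_{k+1}B_k$ is invertible.
\end{ass}

Ties in rounding may be broken in any way. If $\|a\|<d/2$, then $q(a)=0$, since no other grid point lies within $d/2$ of $a$.

\begin{prob}
Minimize $E(Q)$ over the quantizers \eqref{eq:Q}.
\end{prob}

\section{Main Results}\label{sec:results}

\subsection{The Optimal Periodic Quantizer}\label{sec:optimal}

The following statement is Theorem~2 of \citet{okajima2026b}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:square}--\ref{ass:G}, all quantizers \eqref{eq:Q} obey
\begin{equation}\label{eq:bound}
E(Q)\ \ge\ \gamma:=\max_{0\le k<N}\|\mathrm{abs}(G_k)\|\cdot\frac d2 .
\end{equation}
Equality holds for the quantizer
\begin{equation}\label{eq:Qstar}
Q^*:\begin{cases}
\xi(k+1)=A_k\xi(k)+B_k\bigl(v(k)-u(k)\bigr),\qquad \xi(0)=0,\\
v(k)=q\bigl(-G_k^{-1}C_{k+1}A_k\,\xi(k)+u(k)\bigr),
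\end{cases}
\end{equation}
which is therefore optimal.
\end{theorem}

\begin{proof}
\textit{Step 1: An arbitrary quantizer.}
Let $\mu(k)$ be the argument of $q$ in \eqref{eq:Q}. Subtracting \eqref{eq:ref} from \eqref{eq:plant} and inserting $u(k)=\mu(k)-\C_k\xi(k)$ gives
\begin{equation}\label{eq:id}
e(k+1)=G_k\bigl(q(\mu(k))-\mu(k)\bigr)+b(k),\qquad
b(k):=C_{k+1}A_k\bigl(x(k)-x_r(k)\bigr)+G_k\C_k\xi(k).
\end{equation}
By altering the single sample $u(k)$ of a bounded input, one can give $\mu(k)$ any value without changing $b(k)$. For $\|a\|<d/2$, the values $\mu(k)=\pm a$ produce the errors $b(k)\mp G_ka$, and one of these has norm at least $\|G_ka\|$. Taking the supremum over $a$ and $k$ yields $E(Q)\ge\gamma$.

\textit{Step 2: The quantizer $Q^*$.}
Its state equation and initial value are those of $x-x_r$, so $\xi=x-x_r$. Since $G_k\C_k=-C_{k+1}A_k$, the offset $b$ vanishes. Now \eqref{eq:id} and $e(0)=0$ yield $E(Q^*)\le\gamma$.
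\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}[Quantizers with arbitrary memory]\label{rem:memory}
Step~1 never uses the state equation of $Q$, except for the fact that $\C_k\xi(k)$ is determined by earlier inputs. This term may therefore be replaced, in \eqref{eq:Q} and in \eqref{eq:id}, by any function of those inputs. Thus \eqref{eq:bound} holds, and $Q^*$ remains optimal, among all quantizers
\[
v(k)=q\bigl(f_k(u(0),\ldots,u(k-1))+u(k)\bigr).
\]
This class allows nonlinear or aperiodic state updates, a nonzero initial state, and a prescribed dither signal.
\end{remark}

\subsection{Performance of General Periodic Quantizers}

The offset $b$ also measures exactly how far any other quantizer is from being optimal.

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{ass:square}--\ref{ass:G}, each quantizer \eqref{eq:Q} satisfies
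\begin{equation}\label{eq:exact}
E(Q)=\sup_u\ \sup_{k\ge0}\Bigl\|\mathrm{abs}(b(k))+\tfrac d2\,\mathrm{abs}(G_k)\mathbf 1\Bigr\| .
\end{equation}
Hence $Q$ is optimal if and only if $\mathrm{abs}(b(k))\le\gamma\mathbf 1-\frac d2\,\mathrm{abs}(G_k)\mathbf 1$ entrywise, for all bounded inputs and all $k$.
\end{corollary}

\begin{proof}
By \eqref{eq:id} and $e(0)=0$, the left side of \eqref{eq:exact} is at most the right side. For the converse, fix $u$, $k$ and a row $j$. As in Step~1, every vector $b(k)+G_ka$ with $\|a\|<d/2$ occurs as an error. The supremum over $a$ of the modulus of its $j$-th entry is $|b_j(k)|+\frac d2\sum_l|(G_k)_{jl}|$. This proves \eqref{eq:exact}, and the last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

Formula \eqref{eq:exact} is less explicit than the impulse response series of \citet[Theorem~1]{okajima2026b}. In return, it requires neither $\B_{1,k}=-\B_{2,k}$ nor a stability hypothesis.

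\subsection{Stability of the Optimal Quantizer}

Put $K_k:=-G_k^{-1}C_{k+1}A_k$, $F_k:=A_k+B_kK_k$ and $w(k):=q(\mu(k))-\mu(k)$. The state of $Q^*$ then satisfies $\xi(k+1)=F_k\xi(k)+B_kw(k)$ with $w$ bounded. One calls $Q^*$ \emph{stable} when the monodromy matrix $\Phi:=F_{N-1}\cdots F_0$ has spectral radius less than one.

The cycled plant is the triple of $N\times N$ block matrices $(\check A,\check B,\check C)$ defined as follows. The blocks $A_k$ of $\check A$ and $B_k$ of $\check B$ occupy position $(k+1\bmod N,\,k)$, the block $C_k$ of $\check C$ occupies position $(k,k)$, and all other blocks vanish. Its invariant zeros are the points $z\in\mathbb C$ where
\[
R(z):=\begin{bmatrix}zI-\check A&-\check B\\ \check C&0\end{bmatrix}
\]
has smaller rank than at a generic point. The next statement is Theorem~3 of \citet{okajima2026b}. It is proved here by the usual zero dynamics computation, without factoring $R(z)$ or taking powers of a cycled matrix.

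\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{ass:square}--\ref{ass:G}, $Q^*$ is stable exactly when every invariant zero of the cycled plant has modulus less than one.
\end{theorem}

\begin{proof}
Let $z\ne0$. A vector in the kernel of $R(z)$ is a pair of $N$-periodic sequences $\eta_k\in\mathbb C^n$, $\nu_k\in\mathbb C^m$ with
\[
z\eta_{k+1}=A_k\eta_k+B_k\nu_k,\qquad C_{k+1}\eta_{k+1}=0 .
\]
The first equation implies $zC_{k+1}\eta_{k+1}=G_k(\nu_k-K_k\eta_k)$. The two equations are therefore equivalent to $\nu_k=K_k\eta_k$ and $z\eta_{k+1}=F_k\eta_k$. A solution of these is determined by $\eta_0$, and it is $N$-periodic precisely when $\Phi\eta_0=z^N\eta_0$. So the square matrix $R(z)$ is singular precisely when $z^N$ is an eigenvalue of $\Phi$. In particular, its generic rank is full, and the nonzero invariant zeros are the $N$-th roots of the nonzero eigenvalues of $\Phi$. A zero or an eigenvalue at the origin affects neither condition of the theorem.
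\end{proof}

This relation between zeros and eigenvalues is also recorded in \citet[Remark~4]{okajima2026a}.

\subsection{Numerical Example}

By Corollary~\ref{cor:exact}, an optimal quantizer may leave a nonzero offset at a phase with small gain. This freedom can be enough to restore stability. Take $N=2$, $d=2$ and
\[
A_0=A_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
B_0=B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad
C_0=\begin{bmatrix}1&2\end{bmatrix},\qquad
C_1=\begin{bmatrix}5&5\end{bmatrix}.
\]

\textit{The quantizer $Q^*$:}
Here $G_0=5$ and $G_1=1$, so $\gamma=5$. Moreover,
\[
K_0=\begin{bmatrix}-1&0\end{bmatrix},\qquad
K_1=\begin{bmatrix}-2&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}2&0\\-1&0\end{bmatrix}.
\]
Thus $Q^*$ is unstable. The cycled plant has the invariant zeros $\pm\sqrt2$, so the plant is nonminimum phase.

\textit{A stable optimal quantizer:}
Keep the state equation of $Q^*$, but take $\C_0=K_0$ and $\C_1=0$. Then $\xi=x-x_r$ still holds, and $\xi(k+1)=(A_k+B_k\C_k)\xi(k)+B_kw(k)$ with $|w(k)|\le1$. The monodromy matrix is now $A_1F_0=\left[\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right]$, whose spectral radius is zero.

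For even $k$ one has $b(k)=0$, so $|e(k+1)|\le5$. For odd $k$ one has $b(k)=2\xi_1(k)=2\bigl(w(k-1)-w(k-2)\bigr)$, where $w(-1):=0$, so $|e(k+1)|\le1+4=5$. This quantizer is therefore both stable and optimal.

\section{Discussion}\label{sec:discussion}

Compared with the complete proof in \citet{okajima2026b}, the proof of Theorem~\ref{thm:main} omits the cycled plant, the LTI theorem and the extraction of blocks. Compared with Steps~3 and~4 of that proof, which are already short, the saving lies in the lower bound. Step~4 constructs a special input history, verifies recursively that the quantizer and the state error stay at rest, and derives a second error formula for that history. All three tasks serve to force $b(k)=0$. Using both $a$ and $-a$ makes the value of $b(k)$ irrelevant, so none of them is needed. What remains is the cancellation of Step~3, written once for a general quantizer. For the same reason the argument covers the quantizers of Remark~\ref{rem:memory}, which need not stay at rest under zero input.

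The scalar lower bound of \citet{osqui2012} is also short. It places the input that would cancel the next error midway between two levels, and it applies to every causal converter. No argument of that generality can prove \eqref{eq:bound} for plants with several inputs. Indeed, let $N=1$, $A=0$, $B=I$ and $C=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. The rule $v=C^{-1}q(Cu)$ takes values in $(d\mathbb Z)^2$ and has error at most $d/2$, whereas $\gamma=d$. The form of the output equation in \eqref{eq:Q} is thus essential, and Step~1 uses it through $q(\pm a)=0$.

Assumption~\ref{ass:G} enters Theorem~\ref{thm:main} only through the solvability of $G_k\C_k=-C_{k+1}A_k$. Plants of uniform relative degree $\tau\ge2$, left for future work by \citet{okajima2026b}, reduce to that theorem by the familiar advance of the output \citep{osqui2012,okajima2026a}. Suppose that $M(t,k):=C_tA_{t-1}\cdots A_{k+1}B_k$ vanishes for $0<t-k<\tau$ and is invertible for $t-k=\tau$. Put $\hat C_k:=C_{k+\tau-1}A_{k+\tau-2}\cdots A_k$. Iterating \eqref{eq:plant} and \eqref{eq:ref} gives $e(t)=0$ for $t<\tau$ and $e(k+\tau-1)=\hat C_k\bigl(x(k)-x_r(k)\bigr)$. Replacing $C_k$ by $\hat C_k$ therefore leaves every $E(Q)$ unchanged, and the new gains $\hat C_{k+1}B_k=M(k+\tau,k)$ are invertible. Non-uniform relative degree is not treated here.

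\section{Conclusion}\label{sec:conclusion}

For square periodic plants with relative degree one at every phase, the optimality of $Q^*$ among the quantizers \eqref{eq:Q} follows from the single identity \eqref{eq:id}. The memory of a quantizer contributes only an offset to the next error. An offset cannot lower the worst case, and $Q^*$ has none. The example shows that instability of $Q^*$ does not exclude a stable optimal quantizer. Determining which periodic plants admit one is a natural next question.

\end{document}
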